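# The Price of Transparency in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum nodes of a sum-product network are hard to interpret because they act as latent variables. They become readable when each one branches on an observed variable. We determine what this costs when the target is a Bayesian network with bounded in-degree and positive, bounded-precision parameters. Any sum-product network of size $s$ over $n$ variables that computes or approximates such a target can be replaced by a latent-free tree of size $\exp\exp O(\sqrt{\log n\cdot\log\log s})$, with an arbitrarily small fixed additional error. We show that this bound is optimal for trees. If no error is allowed, the cost can be $2^{\Omega(\sqrt n)}$ for polynomial $s$, even when nodes are shared.

## 1 Introduction

A probabilistic model used for decisions should both answer queries efficiently and show how its variables depend on each other. Sum-product networks (SPNs) [16] meet the first requirement and Bayesian networks (BNs) meet the second. Decompilation tries to obtain both, by translating an SPN into statements about its observed variables.

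The obstacle lies in the sum nodes. Papantonis and Belle [13] showed that reading them as latent variables produces BNs in which no observed variable has a causal effect. They obtained an informative decompilation for certain compiled SPNs, using the fact that there each sum node *represents* an observed variable. They also proposed imposing this property on learned SPNs, in the hope of getting models that are both tractable and transparent. That proposal depends on the following question:

> *If a Bayesian network has a small SPN of any kind, does it have a small SPN without latent sum nodes?*

In this work, we study this question for BNs with bounded in-degree and positive, bounded-precision parameters. We assume nothing about treewidth, out-degree, or the origin of the SPN, which may be only an approximation. We first show that the answer is negative if the result must be exact. We then allow a small error in total variation, and determine the worst-case size $\Pi(n,s)$ of a latent-free tree that replaces an SPN of size $s$ over $n$ variables:

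$$\log\log \Pi(n,s)=\Theta\left(\sqrt{\log n\cdot\log\log s}\right).\tag{1}$$

On this scale, the price of transparency is the geometric mean of the size of the SPN and the size $2^n$ of the full table. For polynomial $s$ it is $2^{n^{o(1)}}$, yet larger than any quasi-polynomial.

Throughout, the variables are Boolean and indexed by $V=\{1,\dots,n\}$, with $n\ge2$. We write $x$ for a full assignment, $x_A$ for its restriction to $A$, and $\bar A=V\setminus A$. Total variation distance is denoted by TV, and $\log$ has base 2. Complete proofs are in the supplementary material after the references.

## 2 Background

### 2.1 SPNs

An SPN is a rooted DAG with indicator leaves, product nodes and weighted sum nodes. The children of a sum have equal scopes, and those of a product have disjoint scopes. The weights of a sum are nonnegative and add up to one. Arbitrary nonnegative weights can be normalized by dividing each node by its total mass.

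The *size* of an SPN is its number of edges. Its *tree size* is its number of nodes after unfolding it into a tree. We take products to be binary, which at most doubles the tree size and turns an SPN of size $s$ into one with at most $3s$ nodes.

An *induced tree* contains the root, one child of each of its sums, and all children of each of its products. The probability $Q(x)$ computed by the SPN is the total weight of the induced trees whose leaves spell $x$. If a node $g$ has scope $A$ and computes $S_g$, the trees through $g$ contribute

$$\mu_g(x)=S_g(x_A)\,h_g(x_{\bar A})$$

for some $h_g\ge0$. An *$A$-product* is a product of a nonnegative function of $x_A$ and a nonnegative function of $x_{\bar A}$, with total mass at most one. Thus $\mu_g$ is an $A$-product.

Following [14, 13], a sum node *represents* $X_v$ if it has the form

$$w_0\,\mathbb 1_{X_v=0}\,S_0+w_1\,\mathbb 1_{X_v=1}\,S_1,$$

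where the sub-SPNs $S_0,S_1$ are absent when the scope is $\{v\}$. An SPN is **latent-free** if all its sum nodes represent variables. Its *depth* is the largest number of sum nodes on a path, which is the largest number of observations needed to describe a node.

### 2.2 Bayesian Networks and Contexts

For a BN with distribution $P$, let $\theta_v(x)=P(X_v=1\mid x_{\mathrm{pa}(v)})$. The BN is **$(k,\delta)$-regular** if, for every $v$:

- $v$ has at most $k$ parents;
- $\theta_v$ takes values in $[\delta,1-\delta]$;
- any two unequal values of $\theta_v$ differ by at least $\delta$.

For example, tables made of whole percentages between 1 and 99 satisfy the last two conditions with $\delta=0.01$. Entries may coincide in any pattern, so context-specific independence [3] is unrestricted. Constants below may depend on $k\ge1$ and $\delta$.

A *context* $\rho$ is a partial assignment, and $|\rho|$ is the number of variables it assigns. The *family* $F_v(\rho)$ consists of $v$, if it is unassigned, and the parents on which $\theta_v$ still depends after $\rho$ is substituted. For $\rho\subseteq\rho'$ we have:

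- **(F1)** $F_v(\rho')\subseteq F_v(\rho)$.
- **(F2)** Equality holds if $\rho'$ assigns no variable of $F_v(\rho)$.

The graph $G_\rho$ on $V$ joins any two variables that share a family. Its components are independent given $\rho$. A *block* is a component with at least two variables. We say that $\rho$ *separates* $A$ if $A$ is a union of components.

## 3 Related work

The decompilations in [20, 15, 6] introduce latent variables for sum nodes. The one in [13] avoids them, but needs an SPN that is already latent-free and follows a common variable order. It compares the paths that lead to sum nodes, so its cost is governed by tree size. Karanam et al. [10] explain learned SPNs by fitting approximate contexts to their nodes. None of these works bounds the cost of removing latent sum nodes.

Latent-free trees are the structures explored by recursive conditioning without caching [9], and they are close to cutset networks [17]. For unrestricted functions, constraints on sum nodes can be exponentially expensive. This is known both for requiring determinism [8] and for requiring decisions on single variables [2]. Theorem 1 gives such a separation on regular BNs, and Theorem 2 shows that on these BNs a small error makes it subexponential.

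Lower bounds based on the factorization of $\mu_g$ go back to [12, 4]. They yield treewidth bounds for monotone CNFs of bounded arity and degree [1], and tight approximation bounds for a family of grid models [11]. In our setting one variable can switch off arbitrarily many dependencies, so the relevant graph changes with the assignment.

We borrow three standard tools: the fourth-moment bound on a singular value, the repeated hitting of certificates from decision-tree complexity [5], and the random partition of Calinescu, Karloff and Rabani [7].

## 4 Transparent Representations of SPNs

### 4.1 Limits of Exact Decompilation

Consider the following $(4,\frac14)$-regular BN, where $c,j\in\{1,\dots,N\}$. The variables $z_j,z'_j,a_{c,j}$ are fair coins. The variable $a_{c,0}$ has parent $z_c$ and equals it with probability $3/4$. Call slot $j$ *on* if $z_j=z'_j$. A child $y_{c,j}$ of $z_j,z'_j,a_{c,j-1},a_{c,j}$ is zero with probability

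- $3/4$ if slot $j$ is off;
- $1/2$ if it is on and $a_{c,j-1}=a_{c,j}$;
- $1/4$ otherwise.

A latent sum node can guess the first slot that is off, and the guess can be checked while the rows are processed. A latent-free SPN cannot guess, and has to remember what it reads.

**Theorem 1** *This BN has $n=O(N^2)$ variables, and an SPN of size $n^{O(1)}$ computes its distribution. Every latent-free SPN that computes it exactly has size $2^{\Omega(\sqrt n)}$.*

The proof uses assignments in which every slot is on. These are exponentially unlikely, so it remains possible to decompile all typical assignments.

### 4.2 Decompiling an Arbitrary SPN

We begin by identifying what a small SPN implies about its target.

**Definition 4.1** *The contextual width $\mathrm{cw}(x)$ is the least $t$ for which there is a rooted binary tree with leaf set $V$, such that the set of leaves below each node is separated by some $\rho\subseteq x$ with $|\rho|\le t$.*

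**Proposition 4.1** *Let $P$ be the distribution of a regular BN, let $Q$ be computed by an SPN of size $s$, and let $0<\varepsilon\le\frac12$. For a constant $C_1$,*

$$P\big(\mathrm{cw}(X)>C_1\log(3s/\varepsilon)\big)\le \mathrm{TV}(P,Q)+\varepsilon .$$

So on a typical assignment, a few observed values justify each decomposition step. However, a latent sum node can guess which values these are, while a latent-free SPN must find them by querying variables.

Algorithm 1 performs this search. It receives a set $M$ of family indices and a probability weight $\omega$ on the variables. Let $G^M_\rho$ be the graph formed by the families in $M$. The goal is a set $T$ of queried variables such that every block of $G^M_{x_T}$ has weight at most $2/3$. The parameters $\ell,r,R$ and the partition in line 13 are specified in Section A.4.

**Algorithm 1** SPLIT$(M,\omega)$

```
 1  if M is empty, return ∅
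 2  if ω(u) > 1/2 for some u, query u and return {u}
 3  ρ ← the empty context
 4  loop
 5     call a context σ a candidate if |σ| ≤ ℓ, σ is consistent with ρ,
          and every block of G_σ has weight at most 1/2
 6     if some candidate is contained in ρ, return its domain
 7     if this call has executed line 10 ℓ times, abort the whole search
 8     take a maximal list of candidates whose domains are
          pairwise disjoint outside the domain of ρ
 9     if it has at least R members, keep σ_1,...,σ_R and exit the loop
10     query all variables of its members and add the answers to ρ
11  α(u) ← fraction of the σ_i that assign u
12  dist(u,u') ← fraction of the graphs G_{σ_i} that disconnect u from u'
13  partition the variables into clusters; call u exposed if the ball
       of radius (k+4)·max(r, α(u)) around u meets two clusters
14  H ← exposed u with α(u) > r;   Z ← the other exposed variables
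15  M' ← {v in M : F_v(x_H) is nonempty and contained in Z};   T ← H
16  while some block K of G^{M'}_{x_T} has α(K) > r
17     T ← T ∪ SPLIT(M', α restricted to K and normalized)
18  return T
```

If the candidates overlap heavily, querying them makes progress. Otherwise there are many almost disjoint candidates. All of them may be false for $x$, but together they define a metric. In this metric only a small fraction of the families lie near a cluster boundary, and a few recursive calls on those families are enough.

**Proposition 4.2** *For every regular BN and every integer $1\le t\le n$, there is a latent-free tree of depth $2^{O(\sqrt{\log n\cdot\log(2t\log n)})}$ that outputs exactly $P(x)$ whenever $\mathrm{cw}(x)\le t$.*

Combining the two propositions gives our main result.

**Theorem 2** *Let $P$ be the distribution of a regular BN, let $Q$ be computed by any SPN of size $s$, and let $0<\varepsilon\le\frac12$. There is a latent-free tree of depth at most*

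$$d=2^{O\left(\sqrt{\log n\cdot\log\log(s/\varepsilon)}\right)}$$

*and size $O(n2^d)$ that outputs exactly $P(x)$, except on a set of $P$-probability at most $\mathrm{TV}(P,Q)+\varepsilon$. The weights of each sum node are the true conditional probabilities of its variable, given the observations on the path to it.*

The distribution of this tree is therefore within $\mathrm{TV}(P,Q)+\varepsilon$ of $P$. For an exact SPN, such a tree can be found without knowing the BN.

**Proposition 4.3** *If $Q=P$ and the weights are rational, a tree as in Theorem 2 can be computed from the SPN and $\varepsilon$ alone. The algorithm is randomized, and takes time $n^{O(d)}$ times a polynomial in the input length.*

### 4.3 Optimality of the Decompilation

The recursion in Algorithm 1 cannot be substantially improved, because separators can be hidden at many scales at once.

**Example:** Let $b\ge4$ be a power of two and let $h\ge1$. Set $N=b^h$, $w=2\log N$ and $m=N^4$. Arrange fair coins $a_{c,p}$ in $N$ rows and in columns $0,\dots,m^h-1$.

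*Slot* $p$ lies between columns $p-1$ and $p$. It has *level* $j$ if $m^{j-1}$ is the largest power of $m$ dividing $p$. For each $j$, divide the rows into *$j$-bands* of $b^j$ consecutive rows.

Each slot $p$ of level $j$ has one *gate* for each $j$-band. A gate has $w$ fair coins, called *switches*. For each switch $z$ and each row $c$ of the band, the gate has a child $y$ with parents $z,a_{c,p-1},a_{c,p}$. If $z=0$ then $\theta_y=1/2$. Otherwise $\theta_y=3/4$ when the two $a$-parents agree, and $\theta_y=1/4$ when they differ.

A gate is *dead* if all its switches are zero, in which case it cuts its band. Dead gates occur at every level, but they are too rare to be found with few queries.

**Theorem 3** *For all large $n$ and all $n^2\le s\le2^n$, there is a $(3,\frac14)$-regular BN on $n$ variables whose distribution $P$ has the following properties. Some SPN of size at most $s$ is within TV distance $1/n$ of $P$. Every latent-free SPN within TV distance $0.9$ of $P$ has tree size at least*

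$$2^{2^{\Omega(\sqrt{\log n\cdot\log\log s})}}.$$

We can now state (1) precisely. Fix $k\ge3$ and $\delta\le1/4$, and consider the regular BNs on $n$ variables that have an SPN of size at most $s$ with error at most $0.1$. Let $\Pi(n,s)$ be the least tree size that suffices to give each of them a latent-free SPN with error at most $0.2$. Theorems 2 and 3 prove (1) for $n^2\le s\le2^n$.

### 4.4 Discussion and Conclusions

For a sequence of $(k,\delta)$-regular BNs, Propositions 4.1 and 4.2 make three statements equivalent:

1. SPNs of size $2^{n^{o(1)}}$ achieve vanishing error.
2. The contextual width is $n^{o(1)}$ with probability tending to one.
3. Latent-free trees of size $2^{n^{o(1)}}$ achieve vanishing error.

At this scale, context-specific independence among the observed variables accounts for all the succinctness of SPNs on these targets. At a finer scale, latent variables do help. A polynomial-size SPN has an equivalent tree of size $n^{O(\log n)}$ if latent sums are allowed [19], whereas Theorem 3 rules out every quasi-polynomial bound without them.

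The decompiled structure also survives interventions. Intervening on a set $I$ can only shrink families, and it multiplies each probability by at most $\delta^{-|I|}$. With new weights, the tree built for Theorem 2 therefore represents the interventional distribution with error at most $\delta^{-|I|}(\mathrm{TV}(P,Q)+\varepsilon)$.

Three limitations remain. We do not cover zero probabilities or arbitrarily weak dependencies. The order of conditioning may vary between branches, so the output is a context-specific model rather than a single BN. Finally, Theorem 3 concerns tree size. For approximate latent-free SPNs with shared nodes, Theorem 2 still gives an upper bound, but we do not know whether it is optimal.

## Supplementary Material

### A.1 A walk in a latent-free SPN

Both lower bounds use the following walk. Fix a latent-free SPN computing $Q$ and a set $L$ of $N\ge3$ variables. Given $x$, start at the root. At a sum representing $X_v$, move to $S_{x_v}$. At a product, move to the child whose scope contains more of $L$, with a fixed rule for ties. Stop at the first node $g$ whose scope $A$ satisfies $|A\cap L|\le2N/3$.

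No step loses more than half of the remaining members of $L$, so

$$N/3<|A\cap L|\le2N/3.\tag{2}$$

The walk reads only variables outside $A$. Every induced tree spelling $x$ contains $g$, so $Q(x)=\mu_g(x)$.

### A.2 Proof of Theorem 1

**Upper bound.** Condition on which slots are off. Let $l$ be the first such slot, treating $N+1$ as a final off slot. The variables fall into independent chains of two kinds:

- The *head* of row $c$ contains $z_c,z'_c$ and the $a_{c,j},y_{c,j}$ with $j<l$. Its law depends only on $l$ and the status of slot $c$.
- For consecutive off slots $p<p'$, each row has a *segment* containing the $a_{c,j},y_{c,j}$ with $p\le j<p'$.

Each chain has an SPN of size $O(N)$. Define a node $(l,p)$ that sums over the next off slot $p'$, weighted by its probability. The summand multiplies the heads of rows $p,\dots,p'-1$, all segments for $(p,p')$, and the node $(l,p')$, which is absent if $p'=N+1$. Its scope does not depend on $p'$. The root sums over $l$, and multiplies the heads of rows $c<l$ by the node $(l,l)$. This SPN computes $P$ and has polynomial size.

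**Lower bound.** When all $y_{c,j}=0$,

$$\log P=\text{const}+\log3\sum_c\mathbb 1[z_c=a_{c,0}]-\sum_j\mathbb 1[z_j=z'_j]\,W_j,$$

where $W_j=N\log\frac32+|\{c:a_{c,j-1}\ne a_{c,j}\}|>0$. Let $\Delta_v(x)$ be the log-odds of $X_v$ given the other coordinates of $x$. Let $U$ be the set of assignments with all $y_{c,j}=0$ and all slots on.

Take a latent-free SPN for $P$ and run the walk with $L=\{z'_1,\dots,z'_N\}$. Suppose that $x,\tilde x\in U$ both stop at a node $g$ with scope $A$. Changing coordinates in $A$ does not change a walk. So $P(\cdot,x_{\bar A})$ and $P(\cdot,\tilde x_{\bar A})$ are both proportional to $S_g$, and

$$\Delta_v(x)=\Delta_v(x_A,\tilde x_{\bar A})\qquad\text{for all }v\in A.\tag{3}$$

We show that at most a $2^{-N/3}$ fraction of $U$ stops at $g$.

*Case 1: some row $c$ has all of $a_{c,0},\dots,a_{c,N}$ outside $A$.* Fix every other coordinate. Since $|\Delta_{z'_j}|=W_j$, equation (3) forces all assignments stopping at $g$ to agree on $a_{c,j-1}\oplus a_{c,j}$ whenever $z'_j\in A$. By (2), this fixes more than $N/3$ independent parities.

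*Case 2: every row has an $a$-variable in $A$.* At least $N/3$ rows $c$ have $z'_c\notin A$. For each of them, let $v_c$ be the first member of $A$ in the list $z'_c,z_c,a_{c,0},\dots,a_{c,N}$. Define a move that flips the predecessor of $v_c$. If that predecessor is $z_c$ or $z'_c$, the move flips both. These moves preserve $U$ and partition it into orbits of size at least $2^{N/3}$.

Suppose $x$ and $\tilde x$ lie in one orbit and stop at $g$. If $v_c=z_c$, then $\Delta_{z_c}$ is a term determined by $a_{c,0}$, which no move changes, plus $\pm W_c$ with the sign determined by $z'_c$. Since $W_c$ is always positive, (3) shows that the move of row $c$ was not used.

The remaining moves act outside $A$, so $x_A=\tilde x_A$. If $v_c$ is an $a$-variable, then on $U$ the value $\Delta_{v_c}$ is a nonzero term whose sign is set by the predecessor, plus a term determined by the unchanged successor, if there is one. By (3), this move was not used either. Hence $x=\tilde x$, and each orbit contributes at most one assignment.

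The SPN therefore has at least $2^{N/3}$ nodes. ∎

### A.3 Proof of Proposition 4.1

Call a family *crossing* if it meets both $A$ and $\bar A$. Put $c_0=\delta^{2k+2}/8$.

**Lemma A.1** *Suppose $v_1,\dots,v_m$ are unassigned in $\rho$, and their families $F_{v_i}(\rho)$ are crossing and pairwise disjoint. Then every $A$-product $\mu$ satisfies*

$$\sum_{x\supseteq\rho}\min(\mu(x),P(x))\le e^{-c_0m}.$$

*Proof.* Substitute $\rho$ and delete the BN factors of the assigned variables. This only increases $P(x)$ for $x\supseteq\rho$, and it leaves a regular BN. We may therefore assume that $\rho$ is empty.

Let $J$ be the matrix with entries $J(x_A,x_{\bar A})=\sqrt{P(x)}$. The sum is at most $\sum_x\sqrt{\mu(x)P(x)}$. This is at most the largest singular value of $J$, because $\mu$ is an $A$-product. The fourth power of that singular value is at most

$$\operatorname{tr}\big((JJ^{\top})^2\big)=\sum_{x,y}\sqrt{P(x)P(y)P(x')P(y')},\tag{4}$$

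where $x'=(x_A,y_{\bar A})$ and $y'=(y_A,x_{\bar A})$.

The summand equals $\prod_v g_v$, where $g_v\ge\delta^2$ is the square root of the product of the four BN factors of $v$. Let $\zeta_v=\sum_{x_v,y_v}g_v$, a function of the pairs $(x_u,y_u)$ at the parents of $v$. For $v\in A$,

$$\zeta_v=B(\theta_v(x),\theta_v(x'))\,B(\theta_v(y),\theta_v(y')),$$

where $B(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2$. For $v\in\bar A$, the same holds with $x'$ and $y'$ exchanged.

Thus $\zeta_v\le1$. The ratios $g_v/\zeta_v$ define a BN on the pairs $(x_v,y_v)$, with all conditional probabilities at least $\delta^2$. The sum (4) equals $\mathbb E\prod_v\zeta_v$ in this BN.

Each $\theta_{v_i}$ depends on a parent $u$ on the opposite side from $v_i$. Choose two settings of its relevant parents that differ only at $u$ and give different values of $\theta_{v_i}$. If $x$ and $y$ take these two settings, then regularity gives $\zeta_{v_i}\le1-\delta^2/2$.

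This prescribes at most $k$ pairs for each $i$, on disjoint sets of variables. When sampling in topological order, we can use independent coins of bias $\delta^2$ whose success forces the prescribed pair. Hence (4) is at most $(1-\delta^{2k}\delta^2/2)^m\le e^{-4c_0m}$. ∎

**Lemma A.2** *For each $A$ and $0<\gamma\le\frac12$ there is a decision tree $D_A$ of depth at most $C_1\log(1/\gamma)$ with the following property. Let $\mathrm{Bad}_A$ be the set of $x$ on which the context read by $D_A$ does not separate $A$. Then every $A$-product $\mu$ satisfies*

$$\sum_{x\in \mathrm{Bad}_A}\min(\mu(x),P(x))\le\gamma .$$

*Proof.* Set $d_0=0$ and

$$m_j=d_j+\lceil(d_j+\ln(k/\gamma))/c_0\rceil,\qquad d_{j+1}=d_j+(k+1)m_j .$$

In round $j=0,\dots,k-1$, the current context has size at most $d_j$. Choose a maximal collection of pairwise disjoint crossing families. If it has at least $m_j$ members, stop. Otherwise query all their variables.

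By maximality, a completed round removes a variable from every crossing family. Families start with at most $k+1$ variables, so none is crossing after $k$ completed rounds. Therefore every $x\in\mathrm{Bad}_A$ causes an early stop.

At most $2^{d_j}$ contexts stop in round $j$. In each of them, at least $m_j-d_j$ of the chosen families belong to unassigned variables. By Lemma A.1 these contexts contribute at most $2^{d_j}e^{-d_j}\gamma/k\le\gamma/k$ in total. Finally, $d_k=O(\log(1/\gamma))$. ∎

To prove the proposition, take $\gamma=\varepsilon/(3s)$ and let $E$ be the event in its statement. The distinct scopes in an induced tree form a binary tree with leaf set $V$. So if $x\in E$, every induced tree spelling $x$ contains a node $g$ with $x\in\mathrm{Bad}_{\mathrm{Scope}(g)}$. It follows that

$$\sum_{x\in E}\min(Q(x),P(x))\le\sum_g\ \sum_{x\in \mathrm{Bad}_{\mathrm{Scope}(g)}}\min(\mu_g(x),P(x))\le\varepsilon .$$

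The left side is at least $P(E)-\mathrm{TV}(P,Q)$. ∎

### A.4 Proofs of Proposition 4.2 and Theorem 2

**Lemma A.3** (after [7]) *A pseudometric space with at most $n$ points has a random partition into clusters, each contained in a ball of radius $1/4$, such that any given ball of radius $\eta$ meets two clusters with probability at most $16\eta(1+\ln n)$.*

*Proof.* Choose $\tau$ uniformly in $[1/8,1/4]$ and order the points at random. Assign each point to the first point within distance $\tau$ of it.

The ball of radius $\eta$ around $u$ can be split only if the first point within $\tau+\eta$ of $u$ is farther than $\tau-\eta$ from $u$. For the $i$-th nearest point to play this role, $\tau$ must lie in an interval of length $2\eta$, and that point must precede the $i-1$ nearer ones. This has probability at most $16\eta/i$. Now sum over $i$. ∎

**Setting.** Fix a context $\rho_0\subseteq x$ and a block $C$ of $G_{\rho_0}$. We run SPLIT inside $C$. This means that variables and contexts range over $C$, only indices $v$ with $F_v(\rho_0)\subseteq C$ are kept, and $F_v(\sigma)$ stands for $F_v(\rho_0\cup\sigma)$. Properties (F1) and (F2) still hold. Set

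$$\ell=2t,\qquad \Lambda=64(k+1)(k+4)(1+\ln n),\qquad \lambda=4\Lambda\ell .$$

Let $h$ be the least positive integer with $\lambda^{h^2}>n$, and set $r=1/(\Lambda\lambda^h)$ and $R=\lceil\lambda^h/r\rceil$.

**Step 1: there is no abort if $\mathrm{cw}(x)\le t$.** After line 2, no variable has weight above $1/2$. Extend $\omega$ by zero outside $C$. In the tree of Definition 4.1, take a lowest node of weight above $1/2$. It is not a leaf. Let $\sigma\subseteq x$ be the union of the contexts separating its two children. Then $|\sigma|\le\ell$, and in the original BN every component under $\sigma$ has weight at most $1/2$.

By (F1) this remains true after adding $\rho_0$. By (F2) the part of $\sigma$ outside $C$ then has no effect on the families kept. So $\sigma$ restricted to $C$ is a candidate in every round.

By maximality in line 8, each execution of line 10 queries a new variable of this candidate. After at most $\ell$ executions it is contained in $\rho$, so line 7 never aborts.

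Steps 2 to 5 prove the following claim by induction on $j=0,\dots,h$.

> If $|M|<\lambda^{hj}$, then SPLIT makes at most $\lambda^j$ calls, including itself. Unless it aborts, it returns a set $T$ of at most $\lambda^j$ queried variables such that every block of $G^M_{x_T}$ has weight at most $2/3$.

The claim is clear for returns in lines 1, 2 and 6, which includes the case $j=0$. Suppose that the algorithm reaches line 11.

**Step 2: the metric.** We have $\sum_u\alpha(u)\le\ell$, and dist is a pseudometric. Every component of every $G_{\sigma_i}$ has weight at most $1/2$, so

$$\sum_{u'}\omega(u')\,(1-\mathrm{dist}(u,u'))\le\tfrac12 .$$

Consequently every ball of radius $1/4$ has weight at most $2/3$.

Next, let $|T|\le\lambda^h$, and let $K$ be a union of families $F_v(x_T)$ that is connected through those families. We claim that

$$\operatorname{diam}K\le\alpha(K)+r.\tag{5}$$

A context $\sigma_i$ can contradict $x_T$ only outside the domain of $\rho$, where the $\sigma_i$ have disjoint domains. So at most $|T|\le rR$ of them contradict $x_T$. At most $\alpha(K)R$ of them assign a variable of $K$. For every other $i$, and every family in the union, (F2) and (F1) give

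$$F_v(x_T)=F_v(x_T\cup\sigma_i)\subseteq F_v(\sigma_i).$$

Thus $K$ is connected in $G_{\sigma_i}$, which proves (5).

**Step 3: the partition.** Write $\bar\alpha(u)=\max(r,\alpha(u))$. Under Lemma A.3, $u$ is exposed with probability at most $\Lambda\bar\alpha(u)/(4(k+1))$. An index $v$ can lie in $M'$ only if one of the at most $k+1$ variables of $F_v(\emptyset)$ lies in $Z$. By Markov's inequality, each of the bounds

$$|H|\le\Lambda\ell,\qquad\alpha(Z)\le\Lambda r\ell,\qquad|M'|\le\Lambda r|M|=|M|/\lambda^h\tag{6}$$

fails with probability at most $1/4$. Line 13 chooses a partition that satisfies all three. This needs no queries: a variable with $\alpha(u)>r\ge1/R$ occurs in two of the $\sigma_i$, so it is already assigned by $\rho$.

Now let $v\in M\setminus M'$ have $F=F_v(x_H)\ne\emptyset$. Some unexposed $u\in F$ maximizes $\bar\alpha$ on $F$. Indeed, if the maximum exceeds $r$, a maximizer is unexposed because $F\cap H=\emptyset$. Otherwise any member of $F\setminus Z$ will do. By (5), $\operatorname{diam}F\le(k+2)\bar\alpha(u)$. Since $u$ is unexposed,

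$$\text{all points within }2r\text{ of }F_v(x_H)\text{ lie in one cluster.}\tag{7}$$

**Step 4: the recursive calls.** By (6), the induction hypothesis applies to $M'$ with $j-1$. The blocks chosen in line 16 lie in $Z$, and any two are nested or disjoint. A later block inside an earlier one has at most $2/3$ of its $\alpha$-weight.

Hence, for each $i\ge0$, the chosen blocks with weight in $\big((3/2)^ir,(3/2)^{i+1}r\big]$ are disjoint. The number of iterations is therefore at most $3\alpha(Z)/r\le3\Lambda\ell$. Both $|T|$ and the number of calls are at most $\Lambda\ell+3\Lambda\ell\lambda^{j-1}\le\lambda^j$.

**Step 5: correctness.** When the loop ends, (5) shows that every component of $G^{M'}_{x_T}$ has diameter at most $2r\le1/4$. Let $K$ be a block of $G^M_{x_T}$. If $K$ is one of these components, it lies in a ball of radius $1/4$.

Otherwise $K$ consists of several such components, linked by families with indices in $M\setminus M'$. By (7), all components that meet one linking family lie in the same cluster. By connectivity, $K$ lies in a single cluster.

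In both cases Step 2 gives $\omega(K)\le2/3$. This completes the induction.

**Step 6: the number of queries.** Initially $|M|\le n<\lambda^{h^2}$. Each call makes at most $R\ell^2$ queries of its own, so the total is at most

$$q=\lambda^hR\ell^2\le\lambda^{3h+2}.$$

Since $h\le1+\sqrt{\log n/\log\lambda}$ and $t\le n$, we get $\log q=O(\sqrt{\log n\cdot\log(2t\log n)})$.

**Step 7: the SPN.** We define a tree for each pair $(\rho_0,C)$, where $C$ is a component of unassigned variables in $G_{\rho_0}$.

If $C=\{v\}$, use one sum node with weights $P(x_v\mid\rho_0)$. Otherwise unfold the run of SPLIT on $C$, with all its families and the uniform weight. Each query to a new variable becomes a sum node, weighted by the conditional probabilities given the current context.

When the run returns, let $\rho_1$ consist of $\rho_0$ and all the answers. Attach the product of the trees for the unassigned components of $G_{\rho_1}$ inside $C$. If the run aborts, attach instead a product of single-variable sum nodes, again with conditional weights. The whole SPN is the product of the trees for the components of $G_\emptyset$.

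If $\mathrm{cw}(x)\le t$, no run on $x$ aborts. The chain rule and the independence of components then show that the SPN outputs $P(x)$. Each run shrinks the blocks by a factor of $2/3$, so the depth is at most $q\log_{3/2}n+1$. This proves Proposition 4.2.

For Theorem 2, take $t=\min(n,\lceil C_1\log(3s/\varepsilon)\rceil)$, apply Proposition 4.1, and use $s\ge n$. The nodes whose scope contains a given variable branch only at sums, so each variable is represented by $O(2^d)$ sum nodes. The size is therefore $O(n2^d)$. ∎

### A.5 Proof of Proposition 4.3

Given $\rho$, call the parts of the finest independent partition of the unassigned variables *atoms*. They are the variable sets of the irreducible factors of the multilinear generating polynomial of $P(\cdot\mid\rho)$, and the SPN supplies a circuit for this polynomial. For a multilinear polynomial given by a circuit, these variable sets can be found in randomized polynomial time [18].

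For $|\rho|\le d$ and an atom $C$, define $\mathrm{cost}(\rho,C)=0$ if $|C|=1$, and $\mathrm{cost}(\rho,C)=|C|$ if $|C|>1$ and $|\rho|=d$. Otherwise let

$$\mathrm{cost}(\rho,C)=\min_{v\in C}\sum_{x_v}P(x_v\mid\rho)\sum_{C'}\mathrm{cost}(\rho\cup x_v,C'),$$

where $C'$ ranges over the new atoms inside $C$. This recursion has $n^{O(d)}$ states. It yields a latent-free tree of depth at most $d+1$, whose cost is the expected number of variables left in aborted scopes.

No tree with the same query budget, whose non-aborted products are true independences, has a smaller cost. This follows by induction on that tree. Its products split scopes into unions of atoms. A query in one atom is covered by the minimum above, and for the other atoms it reduces the budget without changing their laws.

The tree of Theorem 2 with error $\varepsilon/n$ has cost at most $\varepsilon$, and its depth obeys the same asymptotic bound. So we can increase $d$ until the total cost is at most $\varepsilon$. The probability of an abort is then at most $\varepsilon$. ∎

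### A.6 Proof of Theorem 3

The example of Section 4.3 has $n_0\le Nm^h(2w+1)\le b^{7h^2}$ variables. We pad it with independent fair coins.

**A small SPN.** A *$j$-strip* is a $j$-band together with the slots strictly between two consecutive multiples of $m^j$. It contains $m-1$ gates of level $j$. Let $E$ be the event that every strip has a dead gate of its own level, and call the slot of the leftmost one the *label* of the strip. Then

$$P(\bar E)\le n_0(1-N^{-2})^{m-1}\le n_0e^{-N^2/2}.\tag{8}$$

We construct an SPN for $P(\cdot\mid E)$.

A *$j$-box* $(I,l,r)$ consists of a $j$-band $I$ and multiples $l<r$ of $m^{j-1}$ in $[0,m^h]$, such that $[l,r]$ contains exactly one multiple $i$ of $m^j$. We call $i$ its *centre*. The variables of the box are:

- the $a_{c,p}$ with $c\in I$ and $l\le p<r$;
- the children in rows $I$ at slots in $(l,r)$;
- the switches of those children, except the switches at slot $i$.

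For $z\in\{0,1\}^w$, let $\Psi(I,l,r,z)$ be the product of the BN factors of these children, with the switches at slot $i$ set to $z$, multiplied by the indicator of two conditions:

- every strip of level below $j$ in the box has a dead gate of its own level;
- no level-$j$ gate of the box at a slot in $(i,r)$ is dead.

For $j=1$, compute $\Psi$ from left to right. The state is the $b$ values in the current column, and each transition sums over the switches of one gate.

For $j\ge2$, let $l=p_0<\dots<p_e=r$ be the multiples of $m^{j-1}$ in $[l,r]$. Between consecutive ones lie $b$ strips of level $j-1$. Sum over the labels of all these strips. Given the labels, the function factors over three kinds of disjoint variable sets:

1. Each labelled gate has zero switches and contributes $1/2$ for each child.
2. Each interior slot $p_f\neq i$ has a switch vector $z_f$, which must be nonzero if $p_f>i$. If $p_f=i$, put $z_f=z$.
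3. For each $p_f$ and each $(j-1)$-band $I'\subseteq I$, there is a $(j-1)$-box centred at $p_f$. It extends to the neighbouring labels, or ends at $p_f$ on the outer side when $f\in\{0,e\}$. It contributes its own function $\Psi$ with argument $z_f$, which is irrelevant when $f\in\{0,e\}$.

The conditions in the smaller boxes force each label to be the leftmost dead gate of its strip. Hence each admissible assignment is counted exactly once.

We sum over each $z_f$ using indicators for the switches. The factors at $p_f$ then depend only on the $b$ labels on each side. So the sum over labels is a chain computation with at most $m^b$ states. The scope of a prefix of the chain is determined by its last state, so sums have children of equal scope and products have children of disjoint scope.

At the root, sum over the label $p$ of the unique $h$-strip. Multiply the factor of that dead gate by the functions of the $h$-boxes on $[0,p]$ and $[p,m^h]$. The result is proportional to $P(x)\mathbb 1_E(x)$, and we normalize it.

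There are $n_0^{O(1)}$ boxes and $2^w\le n_0$ switch vectors. The size is therefore at most $m^{2b}n_0^{C_0}$ for an absolute constant $C_0\ge1$, plus $O(n)$ for the padding.

**No small latent-free tree.** Consider a latent-free tree with binary products, distribution $Q$, and $s'\le2^{\eta N}$ nodes, where $\eta>0$ is a sufficiently small constant. Run the walk of Section A.1, taking $L$ to be the first column. When it stops at a node $g$ with scope $A$, continue with the decision tree $D_A$ of Lemma A.2, using $\gamma=1/(50s')$. The combined procedure is a decision tree. Let $\rho$ be its final context.

Two events have probability $o(1)$ under $P$ as $N\to\infty$.

- *The walk reads more than $N/6$ variables.* A context of size $j$ has probability at most $(3/4)^j$. So this event has probability at most $s'(3/4)^{N/6}$.
- *One of the first $N/3$ queries is a switch or child of a dead gate.* Given all the $a_{c,p}$, the gates together with their children are independent. So a gate touched for the first time is dead with probability $2^{-w}=N^{-2}$, and this event has probability at most $1/(3N)$.

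Outside these events, $|\rho|\le N/6+C_1\log(50s')<N/3$, and no gate has all its switches set to zero by $\rho$.

In that case, more than $2N/3$ rows contain no assigned $a$-variable or child. Each such row is connected in $G_\rho$, because every gate along it has a switch that is not set to zero. One of the $m-1$ gates of level $h$ has no assigned switch, and its switches join all these rows. Thus one component contains more than $2N/3$ members of $L$.

By (2), $\rho$ does not separate $A$. By (F1), the context read by $D_A$ does not separate it either, so $x\in\mathrm{Bad}_A$. Since $Q(x)=\mu_g(x)$, Lemma A.2 gives

$$1-\mathrm{TV}(P,Q)=\sum_x\min(P(x),Q(x))\le o(1)+s'\gamma=0.02+o(1).$$

Error at most $0.9$ therefore requires tree size $2^{\Omega(N)}$.

**Choice of parameters.** Put $t=\log s\in[2\log n,n]$ and $\kappa=1/(7C_0)$. Let $b$ be the largest power of two that is at most $t^\kappa$, and let

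$$h=\left\lfloor\sqrt{\kappa\log n/\log b}\right\rfloor .$$

For large $n$ we have $b\ge4$, and $h\ge1$ because $b\le n^\kappa$. Then $n_0^{C_0}\le n$ and

$$\log N=h\log b=\Theta\left(\sqrt{\log n\cdot\log\log s}\right).$$

Moreover, $\log(m^{2b})=8b\log N=O(t^{1/7}\sqrt{t\log t})=o(t)$. The SPN constructed above thus has size at most $ns^{o(1)}\le s$, and (8) is at most $1/n$. The lower bound $2^{\Omega(N)}$ is the one claimed. ∎
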